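# The distance to a reachable set: linear convergence without strong convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the system $x'\in Ax+U$, $x(0)=0$, the distance from the reachable set to a convex compact target is found by minimizing the support function of a convex compact set $Z$ on the unit sphere. Gradient projection is known to converge linearly if the minimum $J$ is negative and $Z$ is strongly convex, or has a supporting ball of radius $R$ at its point nearest to zero. We require the supporting inequality only along an unknown subspace of codimension $d$. If $J<0$ and $Z$ lies in the unit ball, an inscribed ellipsoid method reaches accuracy $\varepsilon$ after $O\big((d+1+R/|J|)\ln(3/\varepsilon)\big)$ evaluations of a support element. The bound does not depend on the dimension, and the method does not use $d$, $R$ or $J$. No deterministic method has a better order in $d$ or in $R/|J|$ on this class as $\varepsilon\to0$. The condition holds for a polytope $U$ and a strongly convex target when no switching function vanishes identically; $d$ is then determined by their multiple zeros.

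**Keywords:** reachable set, support function, supporting condition, inscribed ellipsoids, linear convergence.

## Introduction

Let $A\in\mathbb R^{n\times n}$, and let $U\subset\mathbb R^n$ be a convex compact set with $0\in U$. The states that the system $x'\in Ax+U$, $x(0)=0$, can reach at time $t>0$ form the convex compact set
$$M(t)=\int_0^t e^{As}U\,ds. \tag{1}$$
Following [1], we take a target $M=M_0+B_r(0)$, where $M_0$ is convex and compact and $B_r(x)$ denotes the closed ball of radius $r$ about $x$.

**Problem.** Decide whether $M(t)$ and $M$ are disjoint, and find the distance between them.

Write $(x,y)$ for the inner product, $B=B_1(0)$, and $S_1$ for the unit sphere. For a convex compact set $C$, let $s(p,C)=\max_{x\in C}(p,x)$, and let $C(p)$ be the set of maximizers, called support elements.

An intersection of closed balls of radius $R$ is called strongly convex with radius $R$. Such a set $C$ obeys the supporting principle [2]: if $p\in S_1$ and $z\in C(p)$, then $C\subset B_R(z-Rp)$. This inclusion is equivalent to the inequality
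$$s(p+w,\,C-z)\le \tfrac R2\|w\|^2 \tag{2}$$
for all $w\in\mathbb R^n$. Indeed, both say that $\|x-z\|^2\le2R(z-x,p)$ for $x\in C$.

We say that $C$ satisfies the *supporting condition at $(p,z)$ with radius $R$ in codimension $d$* if (2) holds for all $w$ in some subspace of codimension at most $d$. For $d=0$ this asks for a supporting ball. For $d=n$ it asks for nothing.

Linear convergence for our problem is known at these two ends. Theorem 1 of [1] assumes that $M(t)$ and $M_0$ are strongly convex and disjoint. It establishes the Lezanski–Polyak–Lojasiewicz condition, so gradient projection with a small step converges linearly from a suitable starting point. A supporting ball at the solution can replace strong convexity [3]; see also [4, 5]. At the other end, cutting-plane methods converge linearly for arbitrary convex sets, but their estimates grow at least linearly with $n$ [6, 7].

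Reachable sets with bang-bang controls may have no supporting ball at the solution, although $d$ is small and $n$ is large. We prove an estimate for every $d$, independent of $n$, and show that its order is optimal.

Our method modifies the method of inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [7], and the comparison of two nearly maximal ellipsoids below is modelled on their argument. Localization by an intersection of balls comes from [8, 9]; Bubeck and Lee [9] use its volumetric centre. The new step is to maximize the product of only the $K$ *smallest* semi-axes. The resulting estimate resembles that of conjugate gradients for a matrix with $d$ outlying eigenvalues [10].

## Main result

Put $Z=M(t)+(-M_0)$ and $f(p)=s(p,Z)$, and consider the problem
$$\min_{p\in S_1}f(p)=J. \tag{3}$$
Let $z_*$ be the point of $Z$ nearest to zero, and let $\delta=\|z_*\|=\max\{0,-J\}$. The distance between $M(t)$ and $M$ is $\max\{0,\delta-r\}$. If $J<0$, the solution of (3) is $p_0=-z_*/\delta$, and $z_*\in Z(p_0)$. We choose the unit of length so that $Z\subset B$.

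An *evaluation* at $p\in S_1$ returns an arbitrary $z\in Z(p)$, and hence $f(p)=(p,z)$. This is the information used by gradient projection.

**The method.** Set $c=10^{-4}$. The method consists of runs with parameters $K=1,2,4,\dots$. In a run we put $N=\max\{n,K\}$ and regard $Z$ as a subset of $\mathbb R^N$ by appending zero coordinates. Consider an ellipsoid $E=a+WB$ in $\mathbb R^N$, where $W$ is symmetric positive definite with eigenvalues $\lambda_1\le\dots\le\lambda_N$. Define
$$\varphi(E)=\varphi(W)=\ln\lambda_1+\dots+\ln\lambda_K .$$
A run starts from any $p_1\in S_1$. Its $k$th step is as follows.

1. Find $z_k\in Z(p_k)$ and compute
$$\alpha_k=\max\{0,-f(p_1),\dots,-f(p_k)\},\qquad \beta_k=\operatorname{dist}(0,\operatorname{co}\{z_1,\dots,z_k\}),\qquad \Delta_k=\tfrac12(\beta_k^2-\alpha_k^2).$$
2. If $\Delta_k=0$, stop. If $\Delta_k>3e^{-c(k-1)/K}$, abandon the run and start a new one with parameter $2K$.
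3. In the intersection of balls
$$Q_k=\{x\in\mathbb R^N:\ \|x+z_i\|^2\le\|z_i\|^2-\alpha_k^2,\ \ i\le k\}$$
choose an ellipsoid for which $\varphi$ is within $c$ of the largest possible value. Normalize the first $n$ coordinates of its centre $a_k$ to obtain $p_{k+1}$. If they vanish, take any $p_{k+1}\in S_1$.

By eigenvalue interlacing, $\varphi(W)$ is the minimum of $\ln\det(X^TWX)$ over $N\times K$ matrices $X$ with orthonormal columns. Hence $\varphi$ is concave, and step 3 is a convex problem in $(a,W)$.

We always have $\alpha_k\le\delta\le\beta_k$. Let $\Delta$ denote the smallest $\Delta_k$ obtained so far in any run. Then $\delta^2$ is known to lie in an interval of length $2\Delta$. In particular, disjointness of $M(t)$ and $M$ is decided once $2\Delta<(\delta-r)^2$.

**Theorem 1.** *Let $Z\subset B$ be a convex compact set.*

*(a) Let $0<\varepsilon\le1$ and $\kappa\ge1$. Suppose that, for some subspace $Y$ of codimension at most $d$,*
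$$s(w-z_*,\,Z-z_*)\le\tfrac{\kappa-1}2\|w\|^2+\varepsilon\qquad\text{for all }w\in Y. \tag{4}$$
*Then $\Delta\le\varepsilon$ after at most $10^5(d+\kappa)\ln(3/\varepsilon)$ evaluations.*

*(b) Let $J<0$, and let $Z$ satisfy the supporting condition at $(p_0,z_*)$ with radius $R$ in codimension $d$. Then after $k$ evaluations*
$$\Delta\le3\exp\Big(-\frac{10^{-5}\,k}{d+1+R/|J|}\Big).$$
*Once $\Delta<J^2/2$, the evaluated vector $p$ with the least value of $f$ satisfies $f(p)-J\le2\Delta/|J|$ and $\|p-p_0\|\le2\sqrt\Delta/|J|$.*

The hypotheses of [1] give part (b) with $d=0$. Every $Z$, whatever the sign of $J$, satisfies (4) with $d=n$ and $\kappa=1$.

The proof rests on the following lemma.

**Lemma.** *Let $G:\mathbb R^N\to\mathbb R$ be such that $G(x)-\|x\|^2/2$ is convex, and let $Q=\{G\le h\}$ have interior points. Suppose that, for a point $y$, a subspace $Y$ of codimension at most $d$ and some $\kappa\ge1$,*
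$$G(y+w)\le h+\kappa\|w\|^2\qquad\text{for all }w\in Y. \tag{5}$$
*Let $\max\{2d,\kappa\}\le K\le N$, and let $\Phi$ be the supremum of $\varphi$ over the ellipsoids in $Q$. If ellipsoids $E,E'\subset Q$ have $\varphi(E),\varphi(E')\ge\Phi-c$, then the centre of $E$ is an interior point of $E'$.*

**Proof.** For every ellipsoid and every $\rho>0$,
$$\varphi\ge K\ln\rho+\sum_{j=1}^N\min\{0,\ln(\lambda_j/\rho)\}, \tag{6}$$
with equality when $\rho=\lambda_K$.

Let $E=a+WB$ and $E'=a'+W'B$, and let $\rho$ and $\rho'$ be their $K$th semi-axes. Shorten all longer semi-axes to $\rho$ and $\rho'$, respectively. The centres and the values of $\varphi$ do not change, so it suffices to treat the shortened ellipsoids. For them
$$\varphi(E)=\ln\det W-(N-K)\ln\rho,\qquad \varphi(E')=\ln\det W'-(N-K)\ln\rho'.$$
Put $v=a'-a$, $a_0=(a+a')/2$ and $\rho_0=(\rho+\rho')/2$.

*Step 1: the two shapes are close.* Let $s_1\le\dots\le s_N$ be the singular values of $W^{-1}W'$, and let $S=\operatorname{diag}(s_j)$. The singular value decomposition gives a matrix $V$ such that
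$$E=a+VB,\qquad E'=a'+VSB,\qquad \|V\|\le\rho,\qquad\|VS\|\le\rho'.$$
Put $V_0=V(I+S)/2$. The ellipsoid $E_0=a_0+V_0B$ lies in $Q$, and its semi-axes are at most $\rho_0$. With $\omega(s)=\ln\frac{1+s}{2\sqrt s}\ge0$, inequality (6) gives
$$\varphi(E_0)\ge\frac{\varphi(E)+\varphi(E')}2+\sum_{j=1}^N\omega(s_j)-(N-K)\,\omega(\rho'/\rho). \tag{7}$$

Suppose that $\rho'\le\rho$. The eigenspace of $W$ for the eigenvalue $\rho$ has dimension at least $N-K+1$, and on it $\|W'W^{-1}x\|\le(\rho'/\rho)\|x\|$. Hence $s_j\le\rho'/\rho$ for $j\le N-K+1$. Since $\omega$ decreases on $(0,1]$, for these $j$ we have
$$\omega(s_1)\ge\omega(s_j)\ge\omega(\rho'/\rho).$$
Use the indices $j=2,\dots,N-K+1$ to cancel the last term of (7). It follows that
$$\varphi(E_0)\ge\Phi-c+\max_j\omega(s_j),\qquad \omega(\rho'/\rho)\le\max_j\omega(s_j).$$
The case $\rho'\ge\rho$ is symmetric, because $\omega(1/s)=\omega(s)$.

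Since $\varphi(E_0)\le\Phi$, all $\omega(s_j)$ are at most $c$. Put $D=(S-I)(S+I)^{-1}$ and note that $\omega(s)\ge\frac12\big(\frac{s-1}{s+1}\big)^2$. We obtain
$$\varphi(E_0)\ge\Phi-c,\qquad \|D\|\le\tfrac1{50},\qquad \rho_0^2\le e^{2c}\rho\rho'.$$
Also $V=V_0(I-D)$ and $VS=V_0(I+D)$.

*Step 2: $\|v\|<\rho_0/2$.* Suppose not. For $\xi\in B$, the point $a_0+V_0\xi$ is the midpoint of $a+V\xi\in E$ and $a'+VS\xi\in E'$. The distance between these two points is $\|v+2V_0D\xi\|\ge0.46\rho_0$. By strong convexity of $G$,
$$G\le h-(0.46\rho_0)^2/8\le h-\rho_0^2/50\qquad\text{on }E_0 .$$
By (5), $G\le h+64\kappa\rho_0^2$ on the disc $\Gamma=y+8\rho_0(B\cap Y)$. Take $\theta=1/(4000\kappa)$. Then $64\kappa\theta\le(1-\theta)/50$, so $(1-\theta)E_0+\theta\Gamma\subset Q$.

Let $W_0$ be the symmetric matrix of $E_0$, and let $\Pi$ be the orthogonal projector onto $Y$. The set $(1-\theta)E_0+\theta\Gamma$ contains an ellipsoid with matrix
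$$(1-\theta)W_0+8\theta\rho_0\Pi=(1-2\theta)W_0+2\theta W_1,\qquad\text{where } W_1=\tfrac12W_0+4\rho_0\Pi .$$
We have $\lambda_j(W_1)\ge\lambda_j(W_0)/2$ for $j\le d$, and $\lambda_j(W_1)\ge4\rho_0\ge4\lambda_j(W_0)$ for $j>d$. Therefore
$$\varphi(W_1)-\varphi(W_0)\ge(2K-3d)\ln2\ge\tfrac K2\ln2 .$$
By concavity, the new ellipsoid has
$$\varphi\ge\varphi(W_0)+\theta K\ln2\ge\Phi-c+\frac{\ln2}{4000}>\Phi,$$
a contradiction.

*Step 3: $a\in\operatorname{int}E'$.* Suppose not. Then $\|(I+D)^{-1}V_0^{-1}v\|\ge1$, and so $\|V_0^{-1}v\|\ge49/50$. For $H=VSV^T=V_0(I-D^2)V_0^T$ this gives $(H^{-1}v,v)\ge0.96$.

For $g\in\mathbb R^N$ put $\gamma=\|V^Tg\|$ and $\gamma'=\|SV^Tg\|$. Then $(Hg,g)\le\gamma\gamma'\le\rho\rho'\|g\|^2$. The support function of $\operatorname{co}(E\cup E')-a_0$ at $g$ equals
$$\tfrac12(\gamma+\gamma')+\tfrac12\,|(g,v)+\gamma'-\gamma|.$$
Its square is at least
$$\gamma\gamma'+\tfrac14(\gamma'-\gamma)^2+\tfrac14\big((g,v)+\gamma'-\gamma\big)^2\ge(Hg,g)+\tfrac18(g,v)^2 .$$
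Thus $Q$ contains the ellipsoid $E_1=a_0+(H+vv^T/8)^{1/2}B$.

At most one eigenvalue of $H+vv^T/8$ exceeds $\rho\rho'$, and it is at most $\rho\rho'+\|v\|^2/8$. Apply (6) with $\sqrt{\rho\rho'}$ in place of $\rho$, and use $\det H=\det W\det W'$:
$$\varphi(E_1)\ge\frac{\varphi(E)+\varphi(E')}2+\frac12\ln\Big(1+\frac{(H^{-1}v,v)}8\Big)-\frac12\ln\Big(1+\frac{\|v\|^2}{8\rho\rho'}\Big).$$
By Steps 1 and 2, the right side is at least
$$\Phi-c+\tfrac12\ln1.12-\tfrac12\ln(1+e^{2c}/32)>\Phi .$$
This is again a contradiction. ∎

**Proof of Theorem 1.** (a) Consider a run with $K\ge K_0:=\max\{2d,\kappa\}$. Adding the appended coordinate directions to $Y$ preserves both (4) and the codimension. Put
$$F(x)=s(x,Z)+\tfrac12\|x\|^2,\qquad F_k(x)=\max_{i\le k}(z_i,x)+\tfrac12\|x\|^2,\qquad h_k=-\tfrac12\alpha_k^2 .$$
Then $F_k\le F$, $Q_k=\{F_k\le h_k\}$ and $Q_{k+1}\subset Q_k$. Condition (4) gives
$$F(w-z_*)\le-\tfrac12\delta^2+\tfrac\kappa2\|w\|^2+\varepsilon\le h_k+\tfrac\kappa2\|w\|^2+\varepsilon,\qquad w\in Y. \tag{8}$$

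Let $\bar z$ be the point of $\operatorname{co}\{z_1,\dots,z_k\}$ nearest to zero. Then $F_k(-\bar z)=-\beta_k^2/2=h_k-\Delta_k$. Since $Z\subset B$,
$$F_k(x-\bar z)\le h_k-\Delta_k+2\|x\|+\tfrac12\|x\|^2 .$$
As $\Delta_k\le1/2$, the set $Q_k$ contains a ball of radius $\Delta_k/3$. Let $\Phi_k$ be the supremum of $\varphi$ over the ellipsoids in $Q_k$. The set $Q_1$ lies in a ball of radius 1, so
$$\Phi_1\le0,\qquad \Phi_k\ge K\ln(\Delta_k/3). \tag{9}$$

Suppose that $\Delta_k>\varepsilon$, and put $y=-(\bar z+z_*)/2$. For $w\in Y$, convexity and (8) give
$$F_k(y+w)\le\tfrac12F_k(-\bar z)+\tfrac12F(2w-z_*)\le h_k+\kappa\|w\|^2 .$$
So the Lemma applies to $Q_k$.

Let $\hat a$ consist of the first $n$ coordinates of $a_k$. Then
$$(z_{k+1},a_k)+\tfrac12\|a_k\|^2\ge\|\hat a\|f(p_{k+1})+\tfrac12\|\hat a\|^2\ge-\tfrac12\alpha_{k+1}^2 .$$
Hence $a_k$ is not interior to the last ball defining $Q_{k+1}$, and so it is not interior to any ellipsoid in $Q_{k+1}$. By the Lemma, $\Phi_{k+1}\le\Phi_k-c$.

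The numbers $\Delta_k$ do not increase within a run. Together with (9), this shows that $\Delta_k\le3e^{-c(k-1)/K}$ whenever $\Delta_k>\varepsilon$. A run with $K\ge K_0$ is therefore not abandoned before $\Delta\le\varepsilon$.

By the test in step 2, a run with any parameter $K$ is abandoned or attains $\Delta\le\varepsilon$ within $2+Kc^{-1}\ln(3/\varepsilon)$ evaluations. The parameters up to the first $K\ge K_0$ have sum less than $4K_0\le8(d+\kappa)$. Summation proves (a).

(b) Since $-z_*=|J|p_0$, homogeneity turns (2) into (4) with $\kappa=1+R/|J|$, for every $\varepsilon>0$. So (a) gives the bound on $\Delta$; if that bound exceeds 1, it is trivial.

If $\Delta=\Delta_k<J^2/2$, then $\alpha_k>0$ and $f(p)-J\le\delta-\alpha_k\le2\Delta/\delta$. Finally,
$$f(p)\ge(p,z_*)=J+\tfrac{|J|}2\|p-p_0\|^2,$$
which gives the bound on $\|p-p_0\|$. ∎

We now check the hypotheses for reachable sets. In both corollaries $Z\subset B$, $J<0$, and $M_0$ is strongly convex with radius $R_0$. Write $z_*=x_1+x_2$ with $x_1\in M(t)(p_0)$ and $x_2\in(-M_0)(p_0)$. The set $-M_0$ satisfies (2) at $(p_0,x_2)$ with radius $R_0$. Support functions add, so it remains to estimate
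$$\psi(x)=s(x,M(t)-x_1).$$

**Corollary 1.** *Let $U$ be a polytope. For each edge vector $b$ of $U$, suppose that the switching function $\sigma_b(s)=(p_0,e^{As}b)$ is not identically zero. Let $d$ be the sum of $\lfloor\nu/2\rfloor$ over the zeros of these functions in $[0,t]$, where $\nu$ is the multiplicity and parallel edges are counted once. Then Theorem 1(b) applies with this $d$ and $R=R_0+R_1$. The constant $R_1$ depends only on $U$, $\|A\|$, $t$ and the functions $\sigma_b$.*

**Proof.** Put $g_b(s)=(w,e^{As}b)$. Let $Y$ consist of those $w$ for which each $g_b$ vanishes to order at least $\mu=\lfloor\nu/2\rfloor$ at each zero of $\sigma_b$ of multiplicity $\nu$. Its codimension is at most $d$. Below, $C$ denotes constants that depend only on the listed data.

For all but finitely many $s$, the form $(p_0,e^{As}u)$ has a unique maximizer $u(s)$ on $U$, which is a vertex. Thus $x_1=\int_0^te^{As}u(s)\,ds$. Every vector of $U-u(s)$ is a combination, with coefficients in $[0,C]$, of the edge vectors leaving $u(s)$. For these edges $\sigma_b(s)\le0$. By (1),
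$$\psi(p_0+w)\le C\sum_b\int_0^t\max\{0,|g_b(s)|-|\sigma_b(s)|\}\,ds .$$

Let $w\in Y$ and $\|w\|\le1$. In a fixed neighbourhood of a zero $s_0$ we have
$$|g_b(s)|\le C\|w\|\,|s-s_0|^\mu,\qquad|\sigma_b(s)|\ge|s-s_0|^\nu/C.$$
This neighbourhood contributes at most $C\|w\|^{(\nu+1)/(\nu-\mu)}$, and the exponent is at least 2. Outside these neighbourhoods $|\sigma_b|$ is bounded below, and the integrand is at most $g_b^2/(4|\sigma_b|)\le C\|w\|^2$.

For $\|w\|>1$ the whole sum is at most $C\|w\|\le C\|w\|^2$. ∎

For example, let $A$ be the shift matrix of a chain of $n\ge3$ integrators, with a scalar control in $[-1,1]$ and $t=2$. The switching functions are the polynomials of degree less than $n$. Choose $p_0$ so that the switching function is a positive multiple of $(s-1)^2$, and take $M_0=\{M(t)(p_0)+p_0\}$. Replacing $(s-1)^2$ by $(s-1)^2-\eta$, with small $\eta>0$, makes $\psi$ a positive multiple of $\eta^{3/2}$. So there is no supporting ball, and $Z$ is not strongly convex. After rescaling, Corollary 1 applies with $d=1$ and gives a convergence ratio independent of $n$.

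With one more logarithm, no assumption on the switching functions or the shape of $U$ is needed.

**Corollary 2.** *Let $U$ lie in a subspace of dimension $m\ge1$, and choose the unit of length so that also $tU\subset B$. For $0<\varepsilon\le1$, the method attains $\Delta\le\varepsilon$ after*
$$O\Big(\big(m\|A\|t+m\ln(3/\varepsilon)+R_0/|J|\big)\ln(3/\varepsilon)\Big)$$
*evaluations, with an absolute implied constant.*

**Proof.** Let $q=\lceil e\|A\|t+\frac12\ln(2/\varepsilon)\rceil$. Let $Y$ be the orthogonal complement of the vectors $A^ju$ with $u\in U$ and $0\le j<q$. Its codimension is at most $mq$. For $w\in Y$ and $x\in M(t)$,
$$|(w,x)|\le\|w\|\sum_{j\ge q}\frac{(\|A\|t)^j}{j!}\le\|w\|\,e^{e\|A\|t-q}\le\|w\|\sqrt{\varepsilon/2}.$$
The function $\psi$ is sublinear and $\psi(-z_*)=0$. Hence
$$\psi(w-z_*)\le\sqrt{2\varepsilon}\,\|w\|\le\tfrac12\|w\|^2+\varepsilon .$$
Thus (4) holds with $\kappa=2+R_0/|J|$. ∎

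Finally, we show that both terms of $d+\kappa$ are necessary. Every convex compact set arises as $Z$, with $A=0$ and a one-point $M_0$. The constructions adapt the resisting oracles of Nemirovski and Yudin [6].

**Theorem 2.** *Suppose that a deterministic method makes at most $k$ evaluations and returns an interval of length $2\varepsilon$ containing $\delta^2$.*

*(a) If it does so for all convex compact sets $Z\subset B\subset\mathbb R^d$ with $J<0$, where $d\ge2$, then*
$$k\ge(d-1)\Big(\log_{256}\frac1{72d\varepsilon}-1\Big).$$

*(b) Let $\kappa\ge5$. If it does so, in every dimension, for all convex compact sets $Z\subset B$ with $J<0$ that have a supporting ball of radius $(\kappa-1)|J|$ at $(p_0,z_*)$, then*
$$k\ge\frac{\kappa-1}4\ln\frac1{8(\kappa-1)^2\varepsilon}.$$

**Proof.** (a) Suppose that $k\le(d-1)m$ for an integer $m\ge1$. Adding queries if necessary, divide them into $m$ blocks of length $d-1$. Write $p=(y,\tau)\in\mathbb R^{d-1}\times\mathbb R$. We construct a polytope $Z\subset B$ with support function
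$$f(y,\tau)=\max_{1\le j\le m}4^{-j}\big(\|y-\tau\xi_j\|_\infty-\tfrac12\tau4^{-j}\big),$$
where $\xi_0=0$ and every coordinate of $\xi_j-\xi_{j-1}$ is $\pm4^{-j}$.

Each query of block $j$ fixes one coordinate of $\xi_j$. Among the unfixed coordinates, take an index $i$ that maximizes $|y_i-\tau\xi_{j-1,i}|$. Choose the sign so that
$$|y_i-\tau\xi_{j,i}|=|y_i-\tau\xi_{j-1,i}|+|\tau|4^{-j}.$$
Whatever the later choices, $\ell=\|y-\tau\xi_j\|_\infty$ is then attained at a fixed coordinate. Moreover, $\ell\ge|\tau|4^{-j}$ and $\ell>0$.

The $j$th term of $f$ is at least $4^{-j}\ell/2$. Every later term is at most $4^{-j-1}(1+\frac13+\frac18)\ell$, which is smaller. So the query can be answered from the coordinates already fixed, and the value of $f$ is positive.

On the other hand, $f(\xi_m,1)\le-16^{-m}/6$ and $\|(\xi_m,1)\|^2\le d$. Hence $\delta^2\ge256^{-m}/(36d)$. For $0<\theta<1$, the set $\operatorname{co}(Z\cup\theta Z)$ has support function $\max\{f,\theta f\}$ and admits the same answers. Its distance from zero is $\theta\delta>0$. Letting $\theta\to0$, we get $2\varepsilon\ge256^{-m}/(36d)$. This fails for every positive integer $m<\log_{256}\frac1{72d\varepsilon}$, which proves (a).

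(b) Put $\theta=1/(\kappa-1)\le1/4$ and $r_j^2=\frac14(1-2\theta)^{j-1}$. Fix $q\in\mathbb R^{2k+2}$ with $\|q\|=1/2$. After the $j$th query $p_j$, choose a unit vector $e_j$ orthogonal to $q$, $e_1,\dots,e_{j-1}$ and $p_1,\dots,p_j$. Put
$$x_j=q+\theta\sum_{i<j}r_ie_i+r_je_j,$$
and answer with the best of $x_1,\dots,x_j$. At the end, choose a unit vector $e_{k+1}$ orthogonal to $q$, all previous $e_j$ and all queries, and define $x_{k+1}$ in the same way.

For $L\in\{k,k+1\}$ let
$$z^L=q+\theta\sum_{i\le L}r_ie_i,\qquad Z^L=\operatorname{co}\{x_1,\dots,x_L,z^L\}\subset B .$$
The vectors $z^L$ and $x_i$ with $i\ge j$ all have the same inner product with $p_j$. So the answers are valid for both sets.

Since $\sum_{i\ge j}r_i^2\le r_j^2/(2\theta)$, we have
$$(x_j-z^L,z^L)\ge\tfrac\theta2r_j^2,\qquad\|x_j-z^L\|^2\le r_j^2 .$$
Thus $z^L$ is the point of $Z^L$ nearest to zero, and $Z^L$ has a supporting ball of radius $\|z^L\|/\theta$ there. The squared distances of the two sets from zero differ by $\theta^2r_{k+1}^2\ge\frac14\theta^2e^{-4\theta k}$. This difference cannot exceed $2\varepsilon$, which proves (b). ∎

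Consequently, for $d\ge2$, $\kappa\ge5$ and sufficiently small $\varepsilon$, the order $(d+\kappa)\ln(1/\varepsilon)$ in Theorem 1 is optimal among deterministic methods.

These estimates count evaluations only. Each step also solves a convex problem, and the constant $10^5$ has not been optimized. For strongly convex $Z$, gradient projection has much cheaper steps and we claim no gain in speed; Theorem 2(b) does not concern that smaller class. The inclusion problem $M(t)\subset M$ of [1] is not treated here.
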